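# THE OPTIMAL VALUE FUNCTIONS OF POLYNOMIAL PROGRAMS UNDER THE SECOND-ORDER CONDITIONS OF GAUVIN AND JANIN

Claude

*Autonomous unpublished manuscript*

We determine which semialgebraic germs on a closed convex cone of perturbations are optimal value functions of directionally regular programs satisfying one of the two second-order conditions of Gauvin and Janin. For the condition giving Hölderian solutions, they are the Lipschitz germs which satisfy Euler's identity with an error of order $3/2$. For the condition giving Lipschitzian solutions, they are the Lipschitz germs which satisfy a form of the trapezoidal rule with an error of order $3$. Quadratic constraints suffice in both cases, unperturbed constraints being allowed. Under the first condition every Lipschitz, positively homogeneous, semialgebraic function of $d$ variables occurs as a directional derivative, and the number of constraints needed in the worst case is of exact order $d^2$.

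Key words: Mathematical programming, optimal value function, directional derivative, second-order conditions, semismoothness, semialgebraic functions.

## 1. INTRODUCTION

Let a nonlinear program depend on $d$ parameters through its right-hand side:

$$P(v):\qquad \begin{array}{ll}\min & f_0(x),\quad x\in R^n\\ \text{s.t.} & f_i(x)\le (Bv)_i,\quad i\in I\\ & f_i(x)=(Bv)_i,\quad i\in J.\end{array}$$

Here $I$ and $J$ are finite, $B$ is a matrix, and $v$ ranges over a closed convex semialgebraic cone $\Gamma\subset R^d$ with nonempty interior. The choice $\Gamma=R_+$ gives a single direction of perturbation. This is the setting of Gauvin-Janin [9], [10], where one second-order condition makes the optimal solutions move by $O(|v|)$ and a weaker one makes them move by $O(|v|^{1/2})$. Each condition gives a formula for the directional derivative of the optimal value function $p$.

We ask which functions $p$ can actually arise under each of the two conditions. For polynomial data the answer is complete. Theorem 1 gives, for $C^3$ data, two estimates which relate $p$ to its gradient. Theorem 2 shows that these estimates and Lipschitz continuity are the only restrictions on a semialgebraic germ. Gauvin and Janin remark that their formula for the Hölderian case can be hard to evaluate. By Theorem 3, that formula represents every Lipschitz, positively homogeneous, semialgebraic function, with at most $18(d+3)^2$ constraints however complicated the function is. By Theorem 4, for $d\ge3$ some functions need more than $d^2/36$ constraints.

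The direct problem, that of expanding $p$ along a ray for a given program, was developed further by Shapiro [17], Auslender-Cominetti [1] and others. See Bonnans-Shapiro [7] and, for recent work, Bai-Ye [2]. Qualitative relatives of our first estimate are known. Lipschitz semialgebraic functions are semismooth (Bolte-Daniilidis-Lewis [4]), and under the Mangasarian-Fromovitz condition the multipliers of a semialgebraic program define a conservative field for $p$ (Bolte-Pauwels-Traoré [6]). These results give no fixed order.

The closest inverse result known to us is due to Bolte-Le-Pauwels-Vaiter [5], who show that every semialgebraic function is the value function of a polynomial bilevel program. They impose no constraint qualification and no second-order condition. With these conditions there are obstructions, some of which cannot be seen along any ray (Example 1).

## 2. ASSUMPTIONS AND PRELIMINARIES

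The functions $f_i$ are of class $C^3$. We study an optimal solution of $P(0)$ placed at $x^*=0$. Inactive constraints are discarded, and we suppose $f_i(0)=0$ for all $i\in\{0\}\cup I\cup J$. Let
$$S=\{u\in\Gamma\mid |u|=1\},\qquad \Gamma_\varepsilon=\{v\in\Gamma\mid |v|\le\varepsilon\}.$$
The letters $C$ and $c$ denote positive constants which may change from line to line. Standard facts on semialgebraic sets (projection, dimension, selection, generic smoothness) are taken from [3].

Let $L(x,\lambda)=f_0(x)+\sum\lambda_if_i(x)$. The Kuhn-Tucker multipliers, the singular multipliers and the critical directions form the sets

$$\begin{aligned}\Omega_1&=\{\lambda\mid \nabla L(0,\lambda)=0,\ \lambda_i\ge0,\ i\in I\},\\ \Omega_0&=\{\lambda\mid \textstyle\sum\lambda_i\nabla f_i(0)=0,\ \lambda_i\ge0,\ i\in I\},\\ D&=\{y\mid \nabla f_i(0)y\le0,\ i\in I\cup\{0\};\ \nabla f_i(0)y=0,\ i\in J\}.\end{aligned}$$

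Put $\sigma(v)=\sup\{-\lambda^TBv\mid\lambda\in\Omega_1\}$, and let $\Omega_1(v)$ be the face of $\Omega_1$ where the supremum is attained. We keep the numbering of the assumptions in [10].

$H_1$: $\Omega_1\ne\emptyset$.

$H_2$: $\lambda^TBu>0$ for all $u\in S$ and all nonzero $\lambda\in\Omega_0$.

$H_3$: For all $u\in S$ and all nonzero $y\in D$, some $\lambda\in\Omega_1(u)$ satisfies $y^T\nabla^2L(0,\lambda)y>0$.

$H_4$: For all nonzero $y\in D$, some $\lambda\in\Omega_1$ satisfies $y^T\nabla^2L(0,\lambda)y>0$.

Assumption $H_2$ is the directional regularity of Gollan [11]. For $\Gamma=R^d$ it is the Mangasarian-Fromovitz condition $\Omega_0=\{0\}$. Clearly $H_3$ implies $H_4$.

The proof of Theorem 1 in [10] uses a stronger form of $H_3$. There $D$ is replaced by the subspace $E\supset D$ tangent to the equality constraints and to those inequality constraints which carry a positive multiplier in $\Omega_1(u)$. Our necessary condition uses the weaker form and our construction satisfies the stronger one, so the results hold for both.

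Let $R(v)$ be the feasible set of $P(v)$ and let $X$ be a small closed ball centred at $0$. The local optimal value function is
$$p(v)=\min\{f_0(x)\mid x\in R(v)\cap X\},$$
and the minimizers are called local solutions. Under $H_1$, $H_2$ and $H_4$, Corollary 4.1 of [9], which is formula (2) of [10], gives

$$p'(0;u)=\inf_{y\in D}\ \sup\{-\lambda^TBu\mid\lambda\in\Omega_1,\ y^T\nabla^2L(0,\lambda)y\ge0\}.\tag{1}$$

We need the stability estimates of [9], [10] and [17] uniformly in the direction. The usual arguments give this.

**Lemma 1**

Assume $H_1$, $H_2$ and $H_4$. If $X$ and then $\varepsilon$ are small enough, local solutions $x$ exist for every $v\in\Gamma_\varepsilon$, and all of them satisfy
$$|x|^2\le C|v|,\qquad \sigma(v)-C|x|^2\le p(v)\le\sigma(v)+C|v|^2 .$$
Under $H_3$ they also satisfy $|x|\le C|v|$. On $\Gamma$, the supremum defining $\sigma$ is attained at a vertex of $\Omega_1$.

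Proof.

By $H_2$ the gradients $\nabla f_i(0)$, $i\in J$, are linearly independent. For each $u\in S$, Motzkin's theorem gives $\bar y$ and $\delta>0$ with
$$\nabla f_i(0)\bar y\le(Bu)_i-\delta,\ i\in I;\qquad \nabla f_i(0)\bar y=(Bu)_i,\ i\in J.$$
A small correction of $\bar y$ serves for neighbouring directions. By compactness, $\delta$ and a bound on $|\bar y|$ can be chosen independently of $u$.

The linearized program with right-hand side $Bu$ is therefore feasible, and by duality its value is $\sigma(u)$. Since $\Omega_1$ contains no line, this value is attained at a vertex. By Hoffman's lemma [13], the linearized program has an optimal solution $y$ with $|y|\le C$.

For $\kappa>0$ and small $t\le1/\kappa$, consider the point $t[(1-\kappa t)y+\kappa t\bar y]$. By the inverse function theorem, a correction of size $Ct^2$ gives a point $x$ satisfying the equality constraints of $P(tu)$. Moreover
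$$f_i(x)\le t(Bu)_i-\kappa\delta t^2+Ct^2,\quad i\in I,$$
with $C$ independent of $\kappa$. Fixing $\kappa$ large makes $x$ feasible and gives the upper bound on $p$. In particular $p(v)\le C_0|v|$ for some $C_0$.

Suppose the bound on $|x|^2$ fails for every $X$ and $C$. Then there are nonzero $x_k\in R(v_k)$ with $x_k\to0$, $f_0(x_k)\le C_0|v_k|$ and $|v_k|=o(|x_k|^2)$. Along a subsequence $x_k/|x_k|\to y\in D$. For the multiplier given by $H_4$ and for $k$ large,
$$c|x_k|^2\le L(x_k,\lambda)\le f_0(x_k)+\lambda^TBv_k .\tag{2}$$
The right-hand side is $O(|v_k|)$, a contradiction. The lower bound on $p$ follows from $p(v)+\lambda^TBv\ge L(x,\lambda)\ge-C|x|^2$, applied to the vertices of $\Omega_1$.

Under $H_3$, suppose that $v_k\to0$ and that local solutions satisfy $|v_k|=o(|x_k|)$. We may assume that $x_k/|x_k|\to y\in D$ and that the face $\Omega_1(v_k)$ is constant. Then (2) holds for some $\lambda$ in that face. Its right-hand side is $p(v_k)-\sigma(v_k)\le C|v_k|^2$, again a contradiction. □

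## 3. EULER AND TRAPEZOIDAL ESTIMATES FOR THE OPTIMAL VALUE FUNCTION

Let $p$ be Lipschitz on $\Gamma_\varepsilon$, with $p(0)=0$. We consider two properties, for which $\varepsilon$ may be decreased.

**(E)** For some $C$ and almost every $v\in\Gamma_\varepsilon$,
$$|p(v)-\nabla p(v)\cdot v|\le C|v|^{3/2}.$$

**(T)** There are a finite set $A\subset R^d$ and a constant $C$ such that, for almost every $v\in\Gamma_\varepsilon$, some vector
$$\xi\in\operatorname{conv}\{a\in A\mid (b-a)\cdot v\le C|v|^2\ \text{ for all } b\in A\}$$
satisfies
$$|\nabla p(v)-\xi|\le C|v|,\qquad \left|p(v)-\tfrac12(\xi+\nabla p(v))\cdot v\right|\le C|v|^3 .$$

Property (E) is an approximate form of Euler's identity. For $\Gamma=R^d$ it amounts to semismoothness of order $1/2$ at the origin, in the sense of Qi-Sun [15]. Property (T) is the trapezoidal rule on the segment $[0,v]$, with $\xi$ replacing the gradient at the origin. It implies (E) with exponent $2$, and also
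$$p(v)=\max_{a\in A}a\cdot v+O(|v|^2).\tag{3}$$

**Theorem 1**

Under $H_1$, $H_2$ and $H_4$, the local optimal value function is Lipschitz on some $\Gamma_\varepsilon$ and satisfies (E). If $H_3$ also holds, it satisfies (T) with
$$A=\{-B^T\lambda\mid\lambda\text{ a vertex of }\Omega_1\}.$$

Proof.

We use repeatedly the formula
$$g(x)-g(0)=\tfrac12(\nabla g(0)+\nabla g(x))x+O(|x|^3),\tag{4}$$
which holds uniformly for bounded linear combinations $g$ of the $f_i$.

*Multipliers at the perturbed solutions.* Let $x$ be a local solution for a small nonzero $v\in\Gamma$. It is interior to $X$. Let $K\supset J$ be the set of constraints active at $x$, and let $(\lambda_0,\lambda)$ be a Fritz John multiplier of norm one at $x$. Put $\ell=\lambda_0f_0+\sum\lambda_if_i$.

Since $\nabla\ell(x)=0$, we have $\nabla\ell(0)=O(|x|)$. This vector lies in the span of the $\nabla f_i(0)$, $i\in K\cup\{0\}$. There are finitely many possible sets $K$, so it is a combination of these gradients with coefficients $O(|x|)$. For the same indices, Lemma 1 gives
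$$\nabla f_i(0)x=f_i(x)+O(|x|^2)=O(|v|).$$
Hence $\nabla\ell(0)x=O(|x||v|)$, and (4) yields
$$\lambda_0p(v)+\lambda^TBv=\ell(x)=O(|x||v|).\tag{5}$$

Suppose $\lambda_0\to0$ along a sequence $v\to0$. Dividing (5) by $|v|$ and passing to a subsequence gives a nonzero $\lambda\in\Omega_0$ and a $u\in S$ with $\lambda^TBu=0$, contrary to $H_2$. Thus $\lambda_0\ge c$ for small $v$. In particular, the Mangasarian-Fromovitz condition holds at every local solution for small $v\ne0$ in $\Gamma$.

*Lipschitz continuity and (E).* When the feasible sets are uniformly compact and the Mangasarian-Fromovitz condition holds at all optimal solutions, the value function is locally Lipschitz (Gauvin-Dubeau [8]). So $p$ is Lipschitz near each small nonzero $v\in\Gamma$.

If $p$ is differentiable at such a $v$, it has a local $C^1$ minorant $\psi$ with the same value and gradient at $v$ ([16], Proposition 8.5). The pair $(x,v)$ locally minimizes $f_0(x')-\psi(v')$ subject to $x'\in R(v')$. The Fritz John conditions for this problem, together with $\lambda_0\ge c$, give a Kuhn-Tucker multiplier $\lambda$ at $x$ such that
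$$|\lambda|\le C,\qquad\nabla p(v)=-B^T\lambda.\tag{6}$$
The gradient of $p$ is therefore bounded. As $\Gamma_\varepsilon$ is convex and $p$ is continuous on it, $p$ is Lipschitz there. Finally, (5) and (6) give
$$p(v)-\nabla p(v)\cdot v=O(|x||v|)=O(|v|^{3/2}).$$

*Property (T).* Assume $H_3$, so that $|x|\le C|v|$, and take $\lambda$ as in (6). Let
$$\Phi=\{\lambda'\in\Omega_1\mid\lambda'_i=0,\ i\notin K\}.$$
Since $\nabla L(0,\lambda)=O(|v|)$, the vector $-\nabla f_0(0)$ is within $O(|v|)$ of the closed cone generated by the $\nabla f_i(0)$, $i\in K\cap I$, and the $\pm\nabla f_i(0)$, $i\in J$. There are finitely many such cones, so $\Phi$ is nonempty for small $v$. Hoffman's lemma gives $\lambda^0\in\Phi$ with $|\lambda-\lambda^0|\le C|v|$.

A unit recession direction $\mu$ of $\Phi$ would belong to $\Omega_0$ and satisfy
$$\mu^TBv=\sum\mu_if_i(x)=O(|v|^2),$$
whereas $H_2$ gives $\mu^TBv\ge c|v|$. So for small $v$ the face $\Phi$ is bounded, and it is the convex hull of some vertices of $\Omega_1$. Each of these vertices $\lambda'$ satisfies
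$$-\lambda'^TBv=p(v)-L(x,\lambda')=\sigma(v)+O(|v|^2).$$
Thus $\xi=-B^T\lambda^0$ lies in the convex hull required in (T), and $|\nabla p(v)-\xi|\le C|v|$.

Apply (4) to $L(\cdot,\lambda)$ and $L(\cdot,\lambda^0)$, which are stationary at $x$ and at $0$ respectively. Adding the two results gives
$$\begin{aligned}2p(v)-(\xi+\nabla p(v))\cdot v&=L(x,\lambda)+L(x,\lambda^0)\\&=\tfrac12\sum(\lambda_i-\lambda_i^0)(\nabla f_i(0)-\nabla f_i(x))x+O(|x|^3)\\&=O(|v|^3).\end{aligned}$$
□

## 4. QUADRATIC EQUATIONS FOR A COMPACT SEMIALGEBRAIC SET

The converse of Theorem 1 will use an exact penalty. For this we need equations whose residual controls, linearly, the distance to a possibly singular set.

The next lemma provides such equations, in a number which depends only on the dimension. Its first step is the uniformization argument which goes back to Hironaka. Its second step combines the familiar replacement of monomials by new variables with a correction like the adjoint correction of numerical analysis (Pierce-Giles [14]).

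**Lemma 2**

Let $\Sigma\subset R^k$ be nonempty, compact and semialgebraic. There is a system $r$ of $9k^2+21k+15$ quadratic forms in finitely many variables $y=(\rho,z,\dots)$, with $\rho\in R$ and $z\in R^k$, such that:

(i) for every $\kappa\in\Sigma$ and $\rho\ge0$, there is $y=(\rho,\rho\kappa,\dots)$ with $r(y)=0$;

(ii) for every $y$, there is $\kappa\in\Sigma$ with $|\rho z-\rho^2\kappa|\le C|r(y)|$;

(iii) for every $y$, $|y|^2\le C(\rho^2+|r(y)|)$.

Proof.

*Step 1.* Let $N=3k+2$. We construct a polynomial map $h:R^N\to R^{N+1}$ whose zero set $Z$ is compact, projects onto $\Sigma$ by the first $k$ coordinates, and satisfies on each bounded set
$$\operatorname{dist}(x,Z)\le C|h(x)|.\tag{7}$$

The set $\Sigma$ is a finite union of sets defined by nonstrict polynomial inequalities ([3], Theorem 2.7.2). Adding squared slack variables, we write each of them as the projection of the compact real locus of an affine variety $V$ over $R$ of dimension at most $k$.

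We claim that $V(R)$ is covered by the images, under morphisms, of the real loci of finitely many smooth affine varieties of dimension at most $k$, these loci being compact. We may suppose $V$ irreducible. By resolution of singularities [12], there is a smooth closed subvariety of some $V\times\mathbf P^q$ whose projection to $V$ is an isomorphism over the nonsingular part. Its real locus is compact. Removing the quadric $\sum T_i^2=0$ of $\mathbf P^q$ makes it affine and removes no real point. This covers the nonsingular real points of $V$. The singular locus is treated by induction on the dimension.

We thus have finitely many smooth affine varieties $Y_j$ and morphisms $\pi_j$ with $\bigcup\pi_j(Y_j(R))=\Sigma$. A smooth affine variety of dimension at most $k$ over an infinite field has a closed embedding in affine space of dimension $2k+1$ (Swan [19], Srinivas [18]). Let $\iota_j$ be such an embedding of $Y_j$. The maps $(\pi_j,\iota_j,j)$ embed the $Y_j$ disjointly in affine $N$-space. Let $Z$ be the real locus of the union, and let $g=(g_1,\dots,g_s)$ generate the ideal of the union.

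At a point $x$ where the manifold $Z$ has dimension $e$, the Jacobian of $g$ has rank $N-e$. The $N\times s$ matrices which are not injective on its image form a set of codimension $e+1$. Such points $x$ form a semialgebraic set of dimension at most $e$. Hence some matrix $\Lambda$ is injective on the image of the Jacobian at every point of $Z$.

Put $h=(\Lambda g,|g|^2)$. Its zero set is $Z$. Near each point of $Z$, some $N-e$ components of $h$ have independent gradients and therefore define $Z$ locally. The implicit function theorem and compactness give (7).

*Step 2.* Let $\delta$ be the degree of $h$. Introduce a variable $\eta_\alpha$ for each multi-index with $1\le|\alpha|\le\delta$, and put $\eta_0=1$. Define
$$e_{\alpha i}=\eta_{\alpha+1_i}-x_i\eta_\alpha,\qquad|\alpha|<\delta,\quad1\le i\le N,$$
where $1_i$ is the $i$-th unit multi-index. For a polynomial $f$ of degree at most $\delta$, let $\hat f(\eta)$ be the affine function obtained by replacing $x^\alpha$ with $\eta_\alpha$. The identity
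$$\eta_{\alpha+1_i}-x^{\alpha+1_i}=e_{\alpha i}+x_i(\eta_\alpha-x^\alpha)$$
shows by induction that $\hat f(\eta)-f(x)$ is a combination of the $e_{\alpha i}$ whose coefficients are polynomials in $x$ of degree less than $\delta$.

Apply this to a component $h_l$, with coefficients $c_{l\alpha i}$, and then to these coefficients themselves. On bounded sets we obtain
$$\begin{aligned}h_l(x)&=\hat h_l(\eta)-\sum_{\alpha,i}\hat c_{l\alpha i}(\eta)e_{\alpha i}+O(|e|^2)\\&=R_l(\eta)+\sum_{i=1}^Nx_ib_{li}(\eta)+O(|e|^2),\qquad 1\le l\le N+1.\end{aligned}$$
Expanding the squares, we also have
$$|e|^2=R_0(\eta)+\sum_{i=1}^Nx_ib_{0i}(\eta)+|x|^2b_{00}(\eta).$$
All the polynomials $R_l$ and $b_{li}$ have degree at most two, and there are $(N+1)^2$ of the latter. With new variables $\beta_{li}$ and $\tau$, impose
$$\beta_{li}=b_{li}(\eta),\qquad\tau=|x|^2,\qquad R_0(\eta)+\sum_{i\ge1} x_i\beta_{0i}+\tau\beta_{00}=0,$$
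$$R_l(\eta)+\sum_{i\ge1} x_i\beta_{li}=0,\qquad1\le l\le N+1.$$
On bounded sets, the residual of this quadratic system bounds $|e|^2$ up to a constant. It therefore bounds $|h(x)|$, and by (7) it bounds $\operatorname{dist}(x,Z)$.

Each $x\in Z$ extends, with $\eta_\alpha=x^\alpha$, to a solution in a fixed ball of radius $R$. Add one more variable, call the vector of all variables $\zeta$, and impose $|\zeta|^2=R^2$. The resulting system $q(\zeta)=0$ has
$$(N+1)^2+N+4=9k^2+21k+15$$
equations.

*Step 3.* For $y=(\rho,y')$, let $r(y)=\rho^2q(y'/\rho)$ be the homogenized system, and let $z$ consist of the first $k$ coordinates of $y'$. Property (i) is immediate, and (iii) follows from the component $|y'|^2-R^2\rho^2$.

If $|r(y)|\ge\rho^2$, then (iii) gives (ii) for any $\kappa$. Otherwise $|y'/\rho|^2\le R^2+1$, and Step 2 gives $\operatorname{dist}(z/\rho,\Sigma)\le C|r(y)|/\rho^2$. This proves (ii). □

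## 5. PROGRAMS WITH A PRESCRIBED OPTIMAL VALUE FUNCTION

Polynomial programs have semialgebraic value functions. The following theorem therefore describes exactly the germs of their value functions under either second-order condition.

**Theorem 2**

Let $p$ be a semialgebraic function on some $\Gamma_\varepsilon$, with $p(0)=0$.

(a) The function $p$ agrees near $0$ with the local optimal value function of a program satisfying $H_1$, $H_2$, $H_4$ if and only if it is Lipschitz near $0$ and satisfies (E).

(b) The same statement holds with $H_3$ in place of $H_4$ and (T) in place of (E).

In both cases the program can be chosen with a linear objective, constraints of degree at most two, and the Mangasarian-Fromovitz condition at every feasible point. The origin is then the only optimal solution of $P(0)$, and $p(v)$ is the global optimal value for small $v\in\Gamma$.

Proof.

Necessity is Theorem 1. For sufficiency we construct a finite maximum
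$$G(y,w)=\max_j\{a_j\cdot w+q_j(y,w)+\gamma_j\rho^3\},$$
where the $q_j$ are quadratic forms and $\rho$ is the first coordinate of $y$. We associate with it the following program in the variables $(s,\theta,w,y)$:
$$\begin{array}{ll}\min & s\\ \text{s.t.}& a_j\cdot w+q_j(y,w)+\gamma_j\rho\theta-s\le0\quad\text{for all }j,\\&-\rho\le0,\qquad\theta-\rho^2=0,\qquad w=v.\end{array}\tag{8}$$
Its value is $\inf\{G(y,v)\mid\rho\ge0\}$.

The equality constraints have independent gradients. The direction with components $\dot\rho=1$, $\dot\theta=2\rho$, $\dot s$ large, and all others zero, verifies the Mangasarian-Fromovitz condition. Hence $H_2$ holds.

At the origin, $\Omega_1$ is a simplex with one vertex $\lambda^j$ for each $j$, and $-(\lambda^j)^TBu=a_j\cdot u$. The cone $D$ is the part $\rho\ge0$ of the subspace $E=\{s=0,\ \theta=0,\ w=0\}$. On $E$, the Hessian form of $L(\cdot,\lambda^j)$ is $2q_j(y,0)$.

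*Construction for (a).* Let $t_0=\sqrt\varepsilon$ and put
$$F(t,u)=p(t^2u)/t^2,\qquad0<t\le t_0,\quad u\in S.$$
This function is Lipschitz in $u$, uniformly in $t$. At $v=t^2u$ we have
$$\partial_tF=2t^{-3}(\nabla p(v)\cdot v-p(v)),$$
which is bounded almost everywhere by (E). So $F$ is uniformly Lipschitz in $t$ for almost every $u$, and by continuity for every $u$. It extends to a Lipschitz semialgebraic function on $[0,t_0]\times S$.

Apply Lemma 2 to the set $\Sigma$ of all $(F(t,u),u,t)$, and split $z=(z_0,z',z'')$ accordingly. Define
$$\pi=\|(w-\rho z',\ \rho z''-\rho^3,\ r(y))\|_\infty,\qquad G=\rho z_0+M\pi.$$
The constants below do not depend on $M$. For $v=t^2u$, property (i) with $\rho=t$ gives a point where $\pi=0$ and $G(y,v)=p(v)$. By (iii), this point tends to $0$ with $v$.

Conversely, let $w=v=\tau^2\bar u\in\Gamma_\varepsilon$, with $\tau\ge0$ and $\bar u\in S$, and let $y$ be arbitrary with $\rho\ge0$. By (ii), there are $t$ and $u$ such that
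$$|\rho z_0-\rho^2F(t,u)|+|\tau^2\bar u-\rho^2u|+\rho^2|t-\rho|\le C\pi.$$
We deduce that
$$|\tau^2-\rho^2|+\rho^2|\bar u-u|+\rho^2|\tau-t|\le C\pi.\tag{9}$$
The first term is bounded by comparing the norms of $\tau^2\bar u$ and $\rho^2u$, and the bound on the second follows. For the third, if $\rho\le2t_0$ we use $\rho^2|\tau-\rho|\le\rho|\tau^2-\rho^2|$. If $\rho>2t_0$ we use $\rho^2\le\frac43|\tau^2-\rho^2|$ and $|\tau-t|\le t_0$.

Since $F$ is bounded and Lipschitz, (9) gives
$$p(v)=\tau^2F(\tau,\bar u)\le\rho z_0+C\pi.$$
For $M\ge C+1$ we obtain $G(y,v)\ge p(v)+\pi$. The value of (8) is therefore $p(v)$.

For $v=0$, (9) and (iii) give $G(y,0)\ge\pi\ge c|y|^2$. So the origin is the only optimal solution. Replacing $y$ by $ty$, dividing by $t^2$ and letting $t\downarrow0$ gives $\max_jq_j(y,0)\ge c|y|^2$ for $\rho\ge0$. This is $H_4$.

*An integrated form of (T).* For $v\ne0$ and $a\in A$, put
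$$c_a(v)=(p(v)-a\cdot v)/|v|^2.$$
By (3), $|\min_ac_a(v)|\le C_0$ for some $C_0$. Let $C_1$ be the constant in (T), and define the bounded functions $\bar c_a=\min\{c_a,C_0+C_1\}$.

Let $v_1=t_1u_1$ and $v_2=t_2u_2$, with $0<t_i\le\varepsilon/2$ and $u_i\in S$. We claim that
$$c_a(v_1)\le\bar c_a(v_2)+C\Delta\quad\text{for some }a\in A,\tag{10}$$
where $\Delta=|t_1-t_2|+|u_1-u_2|$.

Choose $b\in A$ with $c_b(v_1)\le C_0$. If $|u_1-u_2|\ge1$ or $c_b(v_2)\ge C_0$, then $a=b$ will do. We may therefore suppose that the angle $\alpha$ between $u_1$ and $u_2$ is less than $60^\circ$, and that $c_b\le C_0$ at both points.

Join the points by the image of a segment under inversion:
$$\omega(s)=(1-s)\frac{u_2}{t_2}+s\frac{u_1}{t_1},\qquad v(s)=\frac{\omega(s)}{|\omega(s)|^2}=t(s)u(s),\qquad0\le s\le1.$$
The unit vector $u(s)$ describes an arc of length $\alpha$. Projection on the bisector of $u_1$ and $u_2$ shows that $t(s)\le\max\{t_1,t_2\}/\cos(\alpha/2)$, so the path stays in $\Gamma_\varepsilon$. Since $|\omega(s)|$ is convex, $t(s)$ is first nondecreasing and then nonincreasing. Consequently
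$$\int_0^1(|\dot t|+|\dot u|)\,ds\le C\Delta.$$

By continuity it is enough to prove (10) for almost every pair of points. By Fubini's theorem we may then assume that (T) holds at $v(s)$ for almost every $s$. Write the vector in (T) as $\xi(s)=\sum\mu_a(s)a$, with convex weights chosen semialgebraically and supported as in (T). Differentiation gives
$$\sum_a\mu_a\frac{d}{ds}c_a(v(s))=\frac{(\nabla p-\xi)\cdot\dot u}{t}+\dot t\,\frac{(\nabla p+\xi)\cdot v-2p}{t^3}\le C(|\dot u|+|\dot t|).$$

The differences $c_a-c_b=(b-a)\cdot\omega(s)$ are affine in $s$. With $\bar\mu_a=\int_0^1\mu_a\,ds$, the integral of the left-hand side is therefore exactly
$$\sum_a\bar\mu_a\,(c_a(v_1)-c_a(v_2)).$$
Hence some $a$ with $\bar\mu_a>0$ satisfies $c_a(v_1)\le c_a(v_2)+C\Delta$.

For this $a$, the affine function $c_a-c_b$ is at most $C_1$ at some point of the path, and so at one of its ends. At that end $c_a\le C_0+C_1$. If the end is $v_2$, then $\bar c_a(v_2)=c_a(v_2)$. If it is $v_1$, then $c_a(v_1)\le\min\{C_0+C_1,\ c_a(v_2)+C\Delta\}$. In both cases (10) follows.

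*Construction for (b).* Now let $t_0=\varepsilon/2$. Apply Lemma 2 to the closure $\Sigma$ of the set of points
$$\big((\bar c_a(tu))_{a\in A},\,u,\,t\big),\qquad0<t\le t_0,\quad u\in S.$$
Split $z=((z_a)_{a\in A},z',z'')$ and define
$$\pi=\|(|w|^2-\rho^2,\ \rho(w-z'),\ \rho z''-\rho^3,\ r(y))\|_\infty,$$
$$G=\max_{a\in A}\{a\cdot w+\rho z_a\}+M\pi.$$
For $v=tu$, property (i) with $\rho=t$ gives a point $y=O(t)$ where $\pi=0$ and
$$G(y,v)=\max_a\{a\cdot v+t^2\bar c_a(v)\}\le p(v).$$

Conversely, let $w=v=\tau\bar u$ with $0<\tau\le t_0$ and $\bar u\in S$, and let $\rho\ge0$. By (ii), there is a point $((\kappa_a),u,t)\in\Sigma$ such that
$$\max_a|\rho z_a-\rho^2\kappa_a|+|\tau^2-\rho^2|+\rho|\tau\bar u-\rho u|+\rho^2|t-\rho|\le C\pi.$$
Comparing norms gives $\rho|\tau-\rho|\le C\pi$, and then $\rho^2|\bar u-u|\le C\pi$. So (9) follows as before. Inequality (10) passes to the closure $\Sigma$. Hence, for some $a$,
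$$\begin{aligned}p(v)=a\cdot v+\tau^2c_a(v)&\le a\cdot v+\tau^2\big(\kappa_a+C|\tau-t|+C|\bar u-u|\big)\\&\le a\cdot v+\rho z_a+C\pi.\end{aligned}$$
For $M$ large, the value of (8) is therefore $p(v)$.

It remains to consider $w=0$. There $\rho^2\le\pi$, so (iii) gives $|y|^2\le C\pi$ whatever the sign of $\rho$. After increasing $M$,
$$\rho z_a+M\pi\ge c|y|^2\qquad\text{for every }a\in A\text{ and every }y.$$
Thus the origin is the only optimal solution of $P(0)$.

In this construction the components of $\pi$ have no linear terms. Scaling $y$ towards $0$ therefore shows that, for every $a\in A$ and every $y\ne0$, there is $j$ with $a_j=a$ and $q_j(y,0)>0$. If $a$ maximizes $a\cdot u$, then $\lambda^j\in\Omega_1(u)$. This proves $H_3$ on the whole subspace $E$. □

For a single direction of perturbation, the theorem reduces to a list of admissible exponents.

**Corollary 1**

Let $\Gamma=R_+$, and let $p(t)=\sum_{\gamma>0}c_\gamma t^\gamma$ be the Puiseux expansion of a continuous semialgebraic germ with $p(0)=0$. This germ is the local value function of a program satisfying $H_1$, $H_2$, $H_4$ if and only if all its exponents lie in $\{1\}\cup[3/2,\infty[$. It is that of a program satisfying $H_1$, $H_2$, $H_3$ if and only if they all lie in $\{1,2\}\cup[3,\infty[$.

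Proof.

Lipschitz continuity means that all exponents are at least $1$. Property (E) reads $\sum(1-\gamma)c_\gamma t^\gamma=O(t^{3/2})$. In (T) we must have $\xi=\max A=c_1$ for small $t$. So (T) is equivalent to the two conditions $p'(t)-c_1=O(t)$ and $\sum_{\gamma>1}(1-\gamma/2)c_\gamma t^\gamma=O(t^3)$. □

With two parameters, the behaviour along rays no longer decides the question.

**Example 1**

Let $\Gamma=R^2$, let $N\ge2$ be an integer and let $\gamma$ be rational with $1<\gamma<2N$. Put
$$p(v)=\max\left\{0,\ v_1^{2N}-\big|v_2-|v_1|^\gamma\big|\right\}.$$
This germ is Lipschitz and semialgebraic. It satisfies $0\le p(v)\le|v|^{2N}$, and it vanishes near $0$ on every ray.

Where $p$ is positive and differentiable, we have $|v|\sim|v_1|$ and
$$p(v)-\nabla p(v)\cdot v=(1-2N)v_1^{2N}\pm(\gamma-1)|v_1|^\gamma.$$
Hence $p$ is a local value function under $H_1$, $H_2$, $H_4$ exactly when $\gamma\ge3/2$. It is never one under $H_1$, $H_2$, $H_3$. Indeed, (3) would force $A=\{0\}$ and then $\nabla p(v)=O(|v|)$, whereas $|\partial p/\partial v_2|=1$ at the points just considered.

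## 6. DIRECTIONAL DERIVATIVES AND THE NUMBER OF CONSTRAINTS

Under $H_3$, the directional derivative is the convex piecewise linear function $\sigma$. Under $H_4$, the range of formula (1) is as follows.

**Theorem 3**

A function $\varphi:\Gamma\to R$ equals $p'(0;\cdot)$ for some program with $C^3$ data satisfying $H_1$, $H_2$, $H_4$ if and only if it is Lipschitz, positively homogeneous and semialgebraic. The program can be chosen with a linear objective, at most $18(d+3)^2$ constraints of degree at most two, the Mangasarian-Fromovitz condition at every feasible point, and global optimal value equal to $\varphi$ on $\Gamma$.

Proof.

The directional derivative is positively homogeneous. It is Lipschitz by Theorem 1 and semialgebraic by (1).

Conversely, apply Lemma 2 to $\Sigma=\{(\varphi(u),u)\mid u\in S\}\subset R^{d+1}$, with $z=(z_0,z')$. Put
$$\pi=\|(w-\rho z',\,r(y))\|_\infty,\qquad G=\rho z_0+M\pi,$$
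and use program (8) without the variable $\theta$ and its equation. For $v\in\Gamma$, property (i) with $\rho^2=|v|$ gives a point where $G(y,v)=\varphi(v)$. For arbitrary $y$, property (ii) gives $u\in S$ with
$$\varphi(v)\le\rho^2\varphi(u)+C|v-\rho^2u|\le\rho z_0+C\pi.$$
So $G(y,v)\ge\varphi(v)+\pi$ for $M$ large. At $v=0$ we have $\rho^2\le C\pi$, and $H_4$ follows from (iii) as before.

With $k=d+1$, the number of constraints is
$$2(d+9k^2+21k+15)+1+d=18d^2+81d+91\le18(d+3)^2.$$
□

The quadratic order of this bound cannot be improved, even with arbitrary smooth data and any number of variables.

**Theorem 4**

Let $d\ge3$ and $\Gamma=R^d$. There is a Lipschitz, positively homogeneous, semialgebraic function $\varphi$ such that every program with $C^3$ data satisfying $H_1$, $H_2$, $H_4$ and $p'(0;\cdot)=\varphi$ has more than $d^2/36$ constraints.

Proof.

*Choice of $\varphi$.* Let $k$ be the integer part of $(d-1)/2$. The $k$-tuples $g=(g_1,\dots,g_k)$ of cubic forms on $R^k$ make up a space of dimension $k^2(k+1)(k+2)/6$. Consider those which can be written
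$$g_l=\sum_{i=1}^m\ell_{li}\,q_i,\qquad1\le l\le k,\tag{11}$$
with linear forms $\ell_{li}$ and quadratic forms $q_i$. They make up a semialgebraic set of dimension at most $mk(3k+1)/2$. We can therefore fix $g$ such that (11) implies
$$m\ge\frac{k(k+1)(k+2)}{9k+3}>\frac{(k+1)^2}{9}\ge\frac{d^2}{36}.$$

For $z\in R^k$ put $v(z)=(1,z,g(z))$, with a zero coordinate appended if $d$ is even. Let $\varphi$ be the distance to the closed cone $\{tv(z)\mid t\ge0,\ |z|\le1\}$. We show that a program with $m$ constraints and directional derivative $\varphi$ yields a representation (11).

*A smooth family of minimizers.* The set $\Omega_1$ is a polytope because $\Omega_0=\{0\}$. Put $Q_i(y)=\frac12y^T\nabla^2f_i(0)y$ and $Q=(Q_i)_{i\in I\cup J}$. We use the same letters for the associated symmetric bilinear maps. Dualizing the last inequality in (1), and absorbing its multiplier in the length of $y$, gives
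$$\varphi(v)=\min_{y\in D}\Psi(y,v),\qquad\Psi(y,v)=\max_{\lambda\in\Omega_1}\{Q_0(y)+\lambda^T(Q(y)-Bv)\}.$$
The minimum is attained by $H_4$.

Choose semialgebraically a minimizer $y(z)$ for $v=v(z)$. On some open ball $U\subset\{|z|<1\}$, the following three properties hold:

- the map $y(\cdot)$ is smooth;
- $y(z)$ lies in the relative interior of a fixed face of $D$, whose span we call $W$;
- the maximum defining $\Psi(y(z),v(z))$ is attained exactly on a fixed face $\Phi$ of $\Omega_1$.

Let $V$ be the span of $\Phi-\Phi$. The third property gives
$$\mu^TQ(y(z'))=\mu^TBv(z')\qquad\text{for all }\mu\in V,\ z'\in U.\tag{12}$$

*Multipliers for the normal vectors.* The cone is a smooth manifold near $v(z)$. If $\nu$ is normal to it there and $|\nu|\le1$, then $\varphi(v(z)+h)\ge\nu\cdot h+o(|h|)$. We have $\Psi(y,v)\ge\varphi(v)$ for $y\in D$, with equality at $(y(z),v(z))$. Taking directional derivatives at that point gives
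$$\max_{\lambda\in\Phi}\{2(Q_0+\lambda^TQ)(y(z),\eta)-\lambda^TBh\}\ge\nu\cdot h\qquad\text{for all }\eta\in W,\ h\in R^d.$$
By separation, some $\lambda\in\Phi$ satisfies $-B^T\lambda=\nu$ and $(Q_0+\lambda^TQ)(y(z),\cdot)=0$ on $W$. Subtract it from a multiplier obtained for $\nu=0$, and rescale. For every normal vector $\nu$ we find $\mu\in V$ with
$$B^T\mu=\nu,\qquad\mu^TQ(y(z),\eta)=0\quad\text{for all }\eta\in W.\tag{13}$$

For each $l$, let $\nu^l(z)$ be the vector $(\nabla g_l(z)\cdot z-g_l(z),\,-\nabla g_l(z),\,1_l)$, where $1_l$ is the $l$-th unit vector and a zero is appended if $d$ is even. It satisfies
$$\nu^l(z)\cdot v(z')=g_l(z')-g_l(z)-\nabla g_l(z)\cdot(z'-z)=:\Delta_l(z',z),$$
so it is normal to the cone at $v(z)$. Choose corresponding solutions $\mu^l(z)\in V$ of (13) semialgebraically, and shrink $U$ so that they are smooth.

*The cubic identity.* Both $y(z)$ and $y(z')$ belong to $W$. Expanding the quadratic map and using (13) and then (12), we obtain
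$$\mu^l(z)^TQ(y(z')-y(z))=\mu^l(z)^TQ(y(z'))=\Delta_l(z',z).$$
The vector $Q(y(z')-y(z))$ is symmetric in $z$ and $z'$. Exchanging the two points and subtracting gives
$$(\mu^l(z')-\mu^l(z))^TQ(y(z')-y(z))=\Delta_l(z,z')-\Delta_l(z',z)=g_l(z'-z).$$
The last equality is Taylor's formula for a cubic form.

Fix $z$, put $z'=z+th$, divide by $t^3$ and let $t\to0$. With $y'(z)$ the Jacobian of $y$, the result is
$$g_l(h)=\sum_{i\in I\cup J}(\nabla\mu_i^l(z)\cdot h)\;Q_i(y'(z)h).$$
This is a representation (11) with $m=|I\cup J|$. □

Our constructions leave most constraints unperturbed. When $B$ is required to be the identity, there are only $d$ constraints, and Theorem 4 shows that the class of directional derivatives on $R^d$ is then strictly smaller, at least for $d\ge36$. We have not characterized that smaller class.
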